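\documentclass[preprint,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\KK}{\mathbb K}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Policy Gradient Method
in LQG Control with Input--Output Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sadamoto and Tanaka proved a convergence theorem for the policy gradient
method (PGM) applied to a noise-relaxed linear quadratic Gaussian (LQG) cost,
with the controller written as a gain on the input--output history (IOH). We
give a short proof of their theorem. The IOH dynamics reduce to a nilpotent
shift whenever the penalized signals vanish. Hence any positive semidefinite
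solution of the closed-loop Lyapunov equation certifies stability, and each
sublevel set of the relaxed cost is the projection of a closed and bounded set.
Convergence follows with no spectral perturbation theory, no formula for the
gradient or Hessian, and no assumption on how eigenvalues split. We also
examine the constant in the $\mathcal O(\epsilon)$ bound on the gradient of the
original cost. It can be chosen independently of the noise level $\epsilon$
under the hypotheses of the original theorem, but not for every plant.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The linear quadratic Gaussian (LQG) problem is a standard test for policy
gradient methods (PGMs) under partial observation. Its cost can stay bounded
while the controller parameters diverge or approach the stability boundary
\cite{ZTL,Hu}. A decreasing cost therefore does not by itself confine the
iterates to a compact set of stabilizing controllers.

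Sadamoto and Tanaka \cite{ST} deal with this by writing the controller as a
static gain on a finite input--output history (IOH) and injecting noise of
covariance $\epsilon I$ into the history dynamics. Their main result
\cite[Theorem~2]{ST} says that the PGM on the relaxed cost $J^\epsilon$
converges to a stationary point, at which the gradient of the original cost $J$
is $\mathcal O(\epsilon)$. Most of their proof concerns the coerciveness of
$J^\epsilon$. The difficulty is that the weight on the history state is
singular, so a mode approaching the unit circle might be invisible in the cost.
They exclude this using an auxiliary closed loop, contour-integral
eigenprojections and the asymptotics of a binomial Gram matrix, assuming that
eigenvalues on the unit circle do not split. A separate estimate bounds the
Hessian. This paper makes two contributions.

First, we replace all of these steps by one eigenvector computation
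(Lemma~\ref{lem_stab}) and one trace inequality (Lemma~\ref{lem_comp}). With the
usual descent argument, they give the two gradient estimates proved in
\cite{ST}, for the same step sizes and with the same constant. The eigenvalue
assumption is not needed. This matters because, as we show, it fails for every
plant with a nonzero input matrix.

Second, we supply two short arguments for points on which the statement of
\cite[Theorem~2]{ST} goes beyond its proof. One is that the gains themselves
converge. The other is that the constant in $\mathcal O(\epsilon)$ is
independent of $\epsilon$, as \cite[Definition~3]{ST} requires. The constant
obtained in \cite{ST} is a maximum over a set that depends on $\epsilon$. We
prove independence of $\epsilon$ under the hypotheses of \cite{ST}, so the
theorem is recovered in full. An example shows that this last property, unlike
the others, can fail without the eigenvalue assumption.

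\subsection*{Related Works}
PGMs have been analyzed for state feedback \cite{Fazel,BMM} and for static
output feedback \cite{FP,Duan}. The passage from compact sublevel sets to
vanishing gradients is by now routine \cite{Hu}. Our compactness proof is
closest to that of Bu, Mesbahi and Mesbahi \cite[Lemma~3.3]{BMM} for
continuous-time state feedback, who take a limit in the Lyapunov equation and
test it on an eigenvector. The stability criterion behind both arguments is the
classical Lyapunov theorem for detectable pairs \cite{Wonham}. Detectability of
realizations built from past inputs and outputs is also known; see
\cite[Lemma~1]{Bongard}. Our observation is that these two ideas apply to the
model of \cite{ST}, noise history included, and together remove the difficult
part of its analysis. For convergence of the gains we use the \L{}ojasiewicz
argument of Absil, Mahony and Andrews \cite{AMA}.

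Other work on history-based LQG parameterizations includes
\cite{Makdah,Fallah}. Fujinami et al.\ \cite{Fujinami} prove coerciveness and
convergence for finite-impulse-response feedback of a fully measured state,
where the lifted weights are also singular. As we do, they bound the Hessian by
compactness. Liu \cite{Liu} shows that, with added excitation of size
$\epsilon$, state-feedback gradient flows can reach stability margins of order
$\sqrt\epsilon$. Our example exhibits a related loss of uniformity in
$\epsilon$.

\subsection*{Notation}
We mostly keep the symbols of \cite{ST} and cite its arXiv numbering. The
vector $[x]_{s}^{t}$ stacks $x(s),\dots,x(t)$. The symbols $\dagger$, $*$ and
$\|\cdot\|_F$ stand for the pseudoinverse, conjugate transpose and Frobenius
norm. Inequalities between symmetric matrices refer to the semidefinite order.
For a function $f$ of a matrix,
$\|\nabla^2f(K)\|:=\max_{\|E\|_F=1}|\nabla^2f(K)[E,E]|$. We set
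$\mathcal R_L(A,B):=[A^{L-1}B,\dots,B]$, and $\mathcal O_L(A,C)$ stacks
$C,\dots,CA^{L-1}$. The $L\times L$ block matrix $\mathcal H_L(A,B,C)$ has
$(i,j)$ block $CA^{i-j-1}B$ for $i>j$ and zero blocks elsewhere.

\section{LQG Problem}
The plant is
\begin{equation}\label{plant}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),
\end{aligned}
\end{equation}
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The
noise $d:=[w^\top,v^\top]^\top$ is i.i.d.\ $\mathcal N(0,V_d)$, where
$V_d=\diag(V_w,V_v)$, $V_w\ge0$ and $V_v>0$. Given $Q>0$ and $R>0$, one seeks a
strictly causal output-feedback controller minimizing
\begin{equation}\label{cost}
\lim_{T\to\infty}\frac1T\sum_{t\le T}
\mathbb E\left[y^\top(t)Qy(t)+u^\top(t)Ru(t)\right].
\end{equation}
Throughout, $L\ge1$ is such that the plant is \emph{$L$-step observable},
meaning that $\mathcal O_L(A,C)$ has rank $n_x$.

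\section{Preliminary}
This section recalls the model of \cite{ST}, in a form that displays its shift
structure.

\subsection{IOH Representation of the System}
Let $z(t)$ stack $[u]_{t-L}^{t-1}$ and $[y]_{t-L}^{t-1}$, let $e(t)$ stack
$[w]_{t-L}^{t-1}$ and $[v]_{t-L}^{t-1}$, and put $h:=[z^\top,e^\top]^\top$.
Thus $z=\Gamma h$ with $\Gamma:=[I,0]$. Solving the last $L$ output equations
for $x(t-L)$ and propagating forward gives $x(t)=Mh(t)$, where
\begin{align*}
M&:=[M_1,M_2,M_3,-M_2],\quad M_2:=A^L\mathcal O_L^\dagger(A,C),\\
M_1&:=\mathcal R_L(A,B)-M_2\mathcal H_L(A,B,C),\\
M_3&:=\mathcal R_L(A,I)-M_2\mathcal H_L(A,I,C).
\end{align*}
At each step, each of the four histories in $h$ drops its oldest sample and
receives a new one. With $\Psi:=CM$, this reads
\begin{equation}\label{hist}
\begin{aligned}
h(t+1)&=Nh(t)+\Pi_uu(t)+\Pi_yy(t)\\
&\qquad+\Pi_ww(t)+\Pi_vv(t),\\
y(t)&=\Psi h(t)+v(t).
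\end{aligned}
\end{equation}
Here $N$ shifts each history by one slot and sets its newest slot to zero,
while $\Pi_u,\Pi_y,\Pi_w,\Pi_v$ insert a vector into the newest slot of the
corresponding history. In particular,
\begin{equation}\label{nil}
N^L=0.
\end{equation}
The system matrices of \cite{ST} are $\Theta:=N+\Pi_y\Psi$ and
$\Pi_d:=[\Pi_w,\Pi_y+\Pi_v]$.

\subsection{IOH Representation of the Controller}
The control law is $u(t)=K\Gamma h(t)$ with
$K\in\mathbb R^{n_u\times L(n_u+n_y)}$. The closed-loop matrix is
\begin{equation}\label{thetaK}
\Theta_K:=N+\Pi_y\Psi+\Pi_uK\Gamma.
\end{equation}
Let $\KK$ be the open set of gains for which $\Theta_K$ is Schur stable. As in
\cite{ST}, we assume $\KK\ne\emptyset$. For $K\in\KK$, let $J(K)$ be the value
of \eqref{cost} for this closed loop.

\section{PGM for the Relaxed LQG Problem}
\subsection{Relaxation of the LQG Problem}
For $\epsilon\ge0$, add to the state equation in \eqref{hist} an i.i.d.\ noise
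$\delta(t)\sim\mathcal N(0,\epsilon I)$ independent of $d$. The closed loop
becomes
\[
h(t+1)=\Theta_Kh(t)+\Pi_dd(t)+\delta(t).
\]
Let $J^\epsilon(K)$ be the resulting value of \eqref{cost}, so that $J^0=J$. Put
\[
Q_K:=\Psi^\top Q\Psi+\Gamma^\top K^\top RK\Gamma,\quad
V^\epsilon:=\Pi_dV_d\Pi_d^\top+\epsilon I.
\]
For $K\in\KK$, the Lyapunov equation
\begin{equation}\label{lyap}
\Phi=\Theta_K^\top\Phi\Theta_K+Q_K
\end{equation}
has the unique solution
$\Phi_K=\sum_{t\ge0}(\Theta_K^\top)^tQ_K\Theta_K^t\ge0$. The second moment of
$h(t)$ tends to $Y=\sum_{t\ge0}\Theta_K^tV^\epsilon(\Theta_K^\top)^t$, and
$v(t)$ is independent of $h(t)$. The expected stage cost therefore tends to
$\tr(Q_KY)+\tr(QV_v)$. This gives the decomposition used in \cite{ST}:
\begin{equation}\label{decomp}
J^\epsilon(K)=\tr(\Phi_KV^\epsilon)+\tr(QV_v)=J(K)+\epsilon\gamma(K),
\end{equation}
where $\gamma(K):=\tr\Phi_K$. By Cramer's rule applied to \eqref{lyap}, the
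functions $J$, $\gamma$ and $J^\epsilon$ are rational without poles in $\KK$.
In particular, they are real analytic there.

\subsection{PGM}
Given $\epsilon>0$, $K_0\in\KK$ and a step size $\alpha>0$, the PGM is
\begin{equation}\label{pgm}
K_{i+1}=K_i-\alpha\nabla J^\epsilon(K_i).
\end{equation}
We fix $c\ge J^\epsilon(K_0)$ and write
$\KK_c:=\{K\in\KK: J^\epsilon(K)\le c\}$.

\subsection{Convergence Analysis}
The first lemma holds for an arbitrary gain, not known in advance to be
stabilizing.

\begin{lem}\label{lem_stab}
If \eqref{lyap} has a solution $\Phi\ge0$, then $K\in\KK$.
\end{lem}
\begin{proof}
See \ref{app_lem}.
\end{proof}

The open condition $K\in\KK$ can thus be replaced by closed conditions on the
pair $(K,\Phi)$. Compactness follows.

\begin{lem}\label{lem_comp}
For every $V>0$ and $\ell\in\mathbb R$, the set
$\{K\in\KK:\tr(\Phi_KV)\le\ell\}$ is compact. In particular, $\KK_c$ is compact.
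\end{lem}
\begin{proof}
See \ref{app_lem}.
\end{proof}

Continuous functions are bounded on $\KK_c$, so there are $q,\beta>0$ with
\begin{equation}\label{qbeta}
\|\nabla^2J^\epsilon(K)\|\le q,\quad \|\nabla\gamma(K)\|_F\le\beta,
\quad \forall K\in\KK_c.
\end{equation}
These are the constants $q$ and $\beta$ of the proof in \cite{ST}.

For comparison, we next state the eigenvalue condition
\cite[Assumption~4]{ST}. It is imposed only where we say so.

\begin{assumption}\label{ass_nb}
For every $K'\in\partial\KK$ and every eigenvalue $\lambda$ of $\Theta_{K'}$
with $|\lambda|=1$, there is a closed curve around $\lambda$ with the following
property. For all $K$ near $K'$, the matrix $\Theta_K$ has no eigenvalue on the
curve and exactly one distinct eigenvalue, of constant algebraic multiplicity,
inside it.
\end{assumption}

\begin{lem}\label{lem_nb}
Assumption~\ref{ass_nb} implies $L=n_u=1$ and $B=0$. In that case, for every
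$\epsilon>0$, each stationary point of $J^\epsilon$ is a stationary point of $J$.
\end{lem}
\begin{proof}
See \ref{app_nb}.
\end{proof}

We can now state the main result.

\begin{theo}\label{main}
Let $\epsilon>0$ and $K_0\in\KK$, let $q$ and $\beta$ satisfy \eqref{qbeta}, and
let $\alpha\in(0,2/q)$.
\begin{enumerate}
\item[a)] The iterates \eqref{pgm} remain in $\KK_c$, and
\begin{align}
\lim_{i\to\infty}\|\nabla J^\epsilon(K_i)\|_F&=0,\label{res1}\\
\limsup_{i\to\infty}\|\nabla J(K_i)\|_F&\le\beta\epsilon.\label{res2}
\end{align}
\item[b)] The iterates converge to a stationary point $\overline K\in\KK_c$ of
$J^\epsilon$. Hence the upper limit in \eqref{res2} is a limit, equal to
$\|\nabla J(\overline K)\|_F$.
\item[c)] If Assumption~\ref{ass_nb} holds, then $\nabla J(\overline K)=0$. In
particular, \eqref{res2} then holds with a constant independent of $\epsilon$
and $\overline K$.
\end{enumerate}
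\end{theo}
\begin{proof}
See \ref{app_main}.
\end{proof}

Part a) is what the proof in \cite{ST} establishes under
Assumption~\ref{ass_nb}. Here it needs only Lemmas~\ref{lem_stab} and
\ref{lem_comp}. Parts a)--c) together contain \cite[Theorem~2]{ST} as stated.
Parts a) and b) also apply when $B\ne0$, and thus to the plant simulated in
\cite[Section~5]{ST}.

\begin{rem}\label{rem_unif}
There are other situations in which the constant is independent of $\epsilon$.
By \eqref{decomp}, $\nabla J(\overline K)=-\epsilon\nabla\gamma(\overline K)$.
By Lemma~\ref{lem_comp} with $V=I$, the gradient $\nabla\gamma$ is bounded on
each sublevel set of $\gamma$. It is therefore enough to bound
$\gamma(\overline K)$ independently of $\epsilon$. For instance, suppose that
$J$ has a minimizer $K_\star\in\KK$ and that
$J^\epsilon(\overline K)\le J^\epsilon(K_\star)$, as happens when the PGM finds a
global minimizer of $J^\epsilon$. Then \eqref{decomp} and
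$J(\overline K)\ge J(K_\star)$ give $\gamma(\overline K)\le\gamma(K_\star)$.
\end{rem}

\section{Example}
We show that, for a general plant, $\beta$ in \eqref{res2} must be allowed to
depend on $\epsilon$. Take $A=B=C=Q=R=V_v=1$, $V_w=0$ and $L=1$. These data
satisfy Assumptions~1--3 of \cite{ST}, and $\Psi=[1,1,1,-1]$. Write $K=[a,-k]$
and set
\[
r:=2+2a+k,\qquad s:=1-a-k.
\]
The characteristic polynomial of $\Theta_K$ is
$\zeta^2\left((\zeta-1)(\zeta-a)+k\right)$. By the Jury test, $K\in\KK$ if and
only if $k,r,s>0$. Since $k+r+2s=4$, we have $s<2$ on $\KK$.

For $\epsilon=0$, the signal $x=\Psi h$ satisfies $y=x+v$ and
\[
x(t+1)=x(t)+u(t),\quad u(t+1)=au(t)-ky(t).
\]
The steady-state moments $X=\mathbb E[x^2]$, $Z=\mathbb E[xu]$ and
$U=\mathbb E[u^2]$ therefore solve
\begin{gather*}
2Z+U=0,\qquad Z=(a-k)Z-kX+aU,\\
U=a^2U-2akZ+k^2(X+1).
\end{gather*}
Hence $U=2k^2/(rs)$, $X=k(k+r)/(2rs)$, and
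\[
J(K)=1+X+U=1+\frac{k}{2s}+\frac{5k^2}{2rs}.
\]
When $K$ moves in the direction $[-1,-2]$, the quantities $k,r,s$ change at the
rates $2,0,-1$. Both fractions increase, the first at a rate exceeding
$1/s>1/2$. Consequently,
\[
\|\nabla J(K)\|_F>\frac1{2\sqrt5},\qquad\forall K\in\KK.
\]
For this plant, no choice of stabilizing gains makes $\nabla J$ tend to zero
with $\epsilon$.

\section{Conclusion}
The nilpotent shift in the IOH dynamics makes the sublevel sets of the relaxed
LQG cost compact, and convergence of the PGM then follows from standard
arguments. This gives a short proof of the theorem of Sadamoto and Tanaka and
extends its convergence guarantee to every $L$-step observable plant with a
stabilizing IOH gain. We have not characterized all plants for which the
constant in the gradient bound is independent of $\epsilon$.

\appendix

\section{Proofs of Lemmas \ref{lem_stab} and \ref{lem_comp}}\label{app_lem}
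\begin{proof}[Proof of Lemma~\ref{lem_stab}]
Suppose $\Theta_K\xi=\lambda\xi$ with $\xi\ne0$ and $|\lambda|\ge1$. By
\eqref{lyap},
\[
\|Q^{1/2}\Psi\xi\|^2+\|R^{1/2}K\Gamma\xi\|^2
=(1-|\lambda|^2)\,\xi^*\Phi\xi\le0.
\]
Thus $\Psi\xi=0$ and $K\Gamma\xi=0$. Now \eqref{thetaK} gives
$N\xi=\lambda\xi$, which contradicts \eqref{nil}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_comp}]
Let $\mathcal S$ be the set of all pairs $(K,\Phi)$ satisfying \eqref{lyap},
$\Phi\ge0$ and $\tr(\Phi V)\le\ell$. These conditions are closed. The set is
also bounded, because $\Phi\ge Q_K\ge0$ and $\Gamma\Gamma^\top=I$ give
\[
\lambda_{\min}(R)\|K\|_F^2\le\tr\Phi\le\ell/\lambda_{\min}(V).
\]
By Lemma~\ref{lem_stab}, every $(K,\Phi)\in\mathcal S$ has $K\in\KK$, and hence
$\Phi=\Phi_K$. The set in the lemma is therefore the image of the compact set
$\mathcal S$ under $(K,\Phi)\mapsto K$. By \eqref{decomp}, $\KK_c$ is the case
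$V=V^\epsilon$, $\ell=c-\tr(QV_v)$.
\end{proof}

\section{Proof of Lemma \ref{lem_nb}}\label{app_nb}
With respect to $h=[z^\top,e^\top]^\top$, the matrix $\Theta_K$ is block upper
triangular. Its second diagonal block is nilpotent. Its first is
$\Theta_z+\Pi_zK$, where $\Theta_z:=\Gamma\Theta\Gamma^\top$ and
$\Pi_z:=\Gamma\Pi_u$. Let $m$ be the dimension of the reachable subspace of
$(\Theta_z,\Pi_z)$. The unreachable eigenvalues are stable because
$\KK\ne\emptyset$. Also $m\ge Ln_u$, because $z$ stores the last $L$ inputs.

We use pole assignment in the following form \cite[Chapter~2]{Wonham}: for a
reachable pair of order $m$, every real monic polynomial of degree $m$ is the
closed-loop characteristic polynomial of a gain that depends affinely on its
coefficients. (Heymann's lemma reduces this to a single input, where it is read
off from the companion form.) If $m\ge2$, we obtain a continuous family $K(s)$
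whose reachable eigenvalues are
\[
1-s,\quad 1-2s,\quad 0,\ \dots,\ 0.
\]
Then $K(s)\in\KK$ for $0<s<1$ and $K(0)\in\partial\KK$. Two distinct
eigenvalues tend to $1$ as $s\downarrow0$, contrary to
Assumption~\ref{ass_nb}. Hence $m=1$, and so $L=n_u=1$. Moreover,
$\Pi_z=[1,0]^\top$ and $\Theta_z\Pi_z=[0,(CB)^\top]^\top$ must be linearly
dependent, so $CB=0$. Since $C=\mathcal O_1(A,C)$ is injective, $B=0$.

In this case, write $K=[a,b]$ with $a$ scalar. Let $\eta$ be the output block of
$h$ and $\delta_1$ the first entry of $\delta$. The first column of $\Psi$ is
$CB=0$. Hence the processes $y$ and $\eta$ do not depend on $K$ and are
independent of $\delta_1$, and $\KK=\{[a,b]:|a|<1\}$. The input obeys
\[
u(t)=au(t-1)+a\delta_1(t-1)+b\eta(t).
\]
Thus, for every $\epsilon\ge0$,
\begin{equation}\label{trivial}
J^\epsilon(K)=J^\epsilon(0)
+R\left(\frac{\epsilon a^2}{1-a^2}+bS^\epsilon(a)b^\top\right),
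\end{equation}
where $S^\epsilon(a)$ is the steady-state covariance of
$\sum_{j\ge0}a^j\eta(t-j)$. This sum contains the output block of
$\delta(t-1)$ as a term independent of the rest, so
$S^\epsilon(a)\ge\epsilon I$. For $\epsilon>0$, stationarity in $b$ forces
$b=0$, and stationarity in $a$ then forces $a=0$. By \eqref{trivial} with
$\epsilon=0$, the gain $K=0$ minimizes $J$ on the open set $\KK$. Therefore
$\nabla J(0)=0$. \qed

\section{Proof of Theorem \ref{main}}\label{app_main}
Write $f:=J^\epsilon$, $g_i:=\|\nabla f(K_i)\|_F$ and
$\mu:=\alpha(1-q\alpha/2)>0$.

\emph{Part a).} Let $K\in\KK_c$ with $G:=\nabla f(K)\ne0$. Let $\tau$ be the
largest number in $[0,\alpha]$ such that the segment from $K$ to $K-\tau G$ lies
in $\KK_c$. It exists because $\KK_c$ is closed, and it is positive because
$\KK$ is open and $-G$ is a descent direction. Taylor's theorem on this segment
and \eqref{qbeta} give
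\[
f(K-\tau G)\le f(K)-\tau(1-q\tau/2)\|G\|_F^2<c.
\]
So $K-\tau G$ is an interior point of $\KK_c$, and maximality forces
$\tau=\alpha$. If $G=0$, the iterate does not move. By induction, $K_i\in\KK_c$
for all $i$ and
\begin{equation}\label{descent}
f(K_i)-f(K_{i+1})\ge\mu g_i^2.
\end{equation}
Since $f\ge0$, summing gives $\sum_ig_i^2\le c/\mu$, which proves \eqref{res1}.
By \eqref{decomp} and \eqref{qbeta},
$\|\nabla J(K_i)\|_F\le g_i+\beta\epsilon$, which proves \eqref{res2}.

\emph{Part b).} We follow \cite{AMA}. \L{}ojasiewicz's inequality \cite{Loj}
states that if $f$ is real analytic near $K'$, then there are $\theta\in(0,1)$
and $\kappa>0$ such that
\[
|f(K)-f(K')|^{1-\theta}\le\kappa\|\nabla f(K)\|_F
\]
on an open neighborhood of $K'$. Let $f_\infty:=\lim_if(K_i)$ and
$\Delta_i:=f(K_i)-f_\infty\ge0$. If some $\Delta_i$ is zero, then $g_i=0$ by
\eqref{descent}, and the sequence is eventually constant. So assume that all
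$\Delta_i$ are positive.

The accumulation points of $(K_i)$ form a compact subset of $\KK_c$ on which
$f=f_\infty$. Cover it by finitely many of the above neighborhoods, and take the
smallest $\theta$ and the largest $\kappa$. For large $i$, the gain $K_i$ lies
in their union and $\Delta_i\le1$, so $\Delta_i^{1-\theta}\le\kappa g_i$.
Concavity of $t\mapsto t^\theta$ and \eqref{descent} then give
\[
\Delta_i^\theta-\Delta_{i+1}^\theta
\ge\theta\Delta_i^{\theta-1}\mu g_i^2\ge\frac{\theta\mu}{\kappa}\,g_i.
\]
Hence $\sum_i\|K_{i+1}-K_i\|_F=\alpha\sum_ig_i<\infty$, and $K_i$ converges to
some $\overline K\in\KK_c$. By \eqref{res1}, $\nabla f(\overline K)=0$.

\emph{Part c).} Apply Lemma~\ref{lem_nb} to $\overline K$. \qed

\end{document}
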